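\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb}

\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{proposition}[theorem]{\bf Proposition}
\newcommand{\OPT}{{\rm OPT}}
\newcommand{\poly}{{\rm poly}}
\newcommand{\collapse}{{\rm NP}\subseteq{\rm coNP/poly}}
\newcommand{\row}[1]{\langle #1\rangle}
\newcommand{\proof}{{\it Proof: }}
\newcommand{\qed}{\hfill$\Box$}

\title{On the Compressibility of the $k$-Anonymization Problem\\ with Few Columns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $k$-anonymization problem asks whether at most $b$ cells of a table can be suppressed so that every resulting row occurs at least $k$ times. A table with $m$ columns over $s$ symbols is described by the multiplicities of its $s^m$ possible rows, and the known algorithm for constant $m$ and $s$ works from these counts. We ask whether polynomial time preprocessing can produce a smaller equivalent instance. Our lower bounds assume ${\rm NP}\not\subseteq{\rm coNP/poly}$. We show that, for all constants $m\ge2$, $k\ge3$ and $\epsilon>0$, instances cannot be compressed to $O(s^{m-\epsilon})$ bits. The exponent $m$ is tight. For tables with distinct rows and constant $m$, we give a reduction to $O(ks^{m-1})$ rows. This is optimal within a factor of $s^\epsilon$ throughout the range $3\le k\le s^\gamma$, for any constant $\gamma<1$. We also show that there is no compression of size polynomial in the budget $b$, even when $m=7$ and $k=7$.
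\end{abstract}

\section{Introduction}
Removing names from a table of personal records does not prevent the records from being linked to individuals through the remaining columns. A standard safeguard is $k$-anonymity~\cite{Swe}: cells are replaced by ``$*$'' until each row is one of at least $k$ identical rows. The {\em $k$-anonymization} problem is to achieve this with as few suppressed cells as possible.

Tables met in practice have many rows and few columns. Since the problem is NP-hard, one would like to shrink such a table before running an expensive exact algorithm on it. In this paper, we determine how far it can be shrunk. The rows that already occur $k$ times look like the first candidates for removal, since they need no protection. They turn out to be the main obstacle.

{\bf Example: }Consider the table in Figure~\ref{fig:ex}, with $k=3$. If the three copies of $\row{a,c}$ are left alone, the other four rows must be suppressed completely, at a cost of $8$. The optimal solution splits the three copies between two groups and has cost $7$.

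\begin{figure}[h]
\centering
\begin{tabular}{c@{\qquad\qquad}c}
$\begin{array}{|c|c|}\hline a&x\\ a&y\\ a&c\\ a&c\\ a&c\\ u&c\\ v&c\\ \hline\end{array}$ &
$\begin{array}{|c|c|}\hline a&*\\ a&*\\ a&*\\ {*}&c\\ {*}&c\\ {*}&c\\ {*}&c\\ \hline\end{array}$\\
\noalign{\smallskip}
Input & Optimal solution
\end{tabular}
\caption{A row that is already anonymous can affect the optimum}
\label{fig:ex}
\end{figure}

\noindent{\bf Known and New Results: }

Meyerson and Williams~\cite{MW} showed that the problem is NP-hard. Chakaravarthy, Pandit and Sabharwal~\cite{CPS} proved that it is MAXSNP-hard with $m=3$ columns and $k=7$, and Bonizzoni et al.~\cite{BDDP} proved APX-hardness for $m=k=3$. Both papers solve the problem in polynomial time when $m$ and the alphabet size $s$ are constants. The algorithm of~\cite{CPS} uses integer programs that have one equation for each of the $s^m$ possible rows. Blocki and Williams~\cite{BW} showed that any table can be reduced in polynomial time to one with $O(k^2(2s)^m)$ rows and the same optimum. For constant $m$ and $k$, this is an instance of $O(s^m\log s)$ bits.

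The number $b$ of suppressed cells has also been studied as a parameter. The problem is then W[1]-hard in general~\cite{BDDP}, but it is fixed-parameter tractable when $m$ is a constant~\cite{EWC}. We know of no earlier lower bound on compression for a constant number of columns.

We prove three results. The lower bounds hold unless $\collapse$, which would collapse the polynomial hierarchy.
\begin{itemize}
\item For all constants $m\ge2$ and $k\ge3$, instances cannot be compressed to $O(s^{m-\epsilon})$ bits (Theorem~\ref{thm:main}). Thus the exponent of $s$ in the kernel of~\cite{BW} and in the size of the programs of~\cite{CPS} is the best possible. The bound applies to every output format, whether it is a table, an integer program or anything else.
\item If the rows are distinct, a table with a constant number of columns can be reduced to $O(ks^{m-1})$ rows (Theorem~\ref{thm:kernel}). It cannot be compressed to $O(ks^{m-1-\epsilon})$ bits, for $k$ anywhere between $3$ and $s^\gamma$ with $\gamma<1$ (Theorem~\ref{thm:distinct}). So, for constant $k\ge3$, repeated rows raise the optimal exponent from $m-1$ to $m$.
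\item When $m=k=7$, there is no compression of size polynomial in $b$ (Theorem~\ref{thm:budget}). Hence the fixed-parameter tractability for constant $m$ cannot be strengthened to a polynomial kernel.
\end{itemize}

Our lower bounds use the composition method of~\cite{BDFH,FS,DvM}. Arranging the composed instances in a square array and selecting one entry is an idea of Dell and Marx~\cite{DM}; see also~\cite{JP}. We take the accounting by base cost and extra cost from~\cite{CPS}. Variable gadgets that split into stars in exactly two ways appear in~\cite{BW}. The main new ingredient is the use of already anonymous rows as a memory. Such rows cost nothing while they are untouched, and a solution can gain by ``reading'' one of them, as in Figure~\ref{fig:ex}.

\section{Problem Definition}
An instance consists of an alphabet of size $s$, a table $T$ with $m$ columns over this alphabet, a privacy parameter $k$ and a budget $b$. Rows are listed individually, and there are at least $k$ of them. A {\em pattern} is a vector of $m$ entries, each of which is a symbol or a star. A row {\em matches} a pattern if the two agree outside the stars. A solution attaches every row to a pattern that it matches. The rows attached to a pattern form its {\em class}, and every nonempty class must have at least $k$ rows. A pattern is {\em open} if its class is nonempty, and {\em closed} otherwise. Each row pays the number of stars in its pattern. We write $\OPT(T)$ for the least total payment. The question is whether $\OPT(T)\le b$.

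Suppose that a row occurs exactly $k$ times. Then either none of its copies pays anything, or each of them pays at least $1$. In the second case, we say that the row is {\em broken}. As in~\cite{CPS}, each occurrence of `$?$' in a construction stands for a new {\em special} symbol that is used nowhere else.

A {\em compression} of size $f$ is a polynomial time algorithm that maps an instance to a string of at most $f$ bits, such that the string belongs to some fixed language exactly when the answer is yes. The language is arbitrary. We use the following special case of the Complementary Witness Lemma of Dell and van Melkebeek~\cite{DvM}, which refines a theorem of Fortnow and Santhanam~\cite{FS}.

\begin{proposition}
\label{prop:or}
Let $L$ be an NP-hard language and let $t(r)\ge1$ be polynomially bounded. Suppose that a polynomial time algorithm maps any $t(r)$ strings of length $r$ to a string of $O(t(r))$ bits, which belongs to some fixed language exactly when at least one of the inputs is in $L$. Then $\collapse$.
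\end{proposition}

\section{Lower Bounds with Constant $m$ and $k$}
\subsection{Compression in Terms of the Alphabet Size}

\begin{theorem}
\label{thm:main}
Fix $m\ge2$, $k\ge3$ and $\epsilon>0$. Unless $\collapse$, the $k$-anonymization problem with $m$ columns has no compression of size $O(s^{m-\epsilon})$.
\end{theorem}
\proof
Let $L$ consist of all binary strings that begin with $1$, together with the strings $0\varphi$ in which $\varphi$ encodes a satisfiable formula. This language is NP-complete. We shall combine $q^m$ strings of length $r$ into one instance over an alphabet of size $q\cdot\poly(r)$. We may assume that all the strings begin with $0$, since otherwise the answer is known.

We first translate formulas into two-column tables. We then store $q^2$ strings in one such table. Finally, we stack $q^{m-2}$ of these tables.

\medskip\noindent{\bf Tables from formulas. }
In a two-column table, we regard the symbols of different columns as different. We identify a symbol with the pattern that keeps this symbol and has a star in the other column. Thus a symbol can be open or closed.

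A CNF formula is {\em monotone} if each clause has only positive literals or only negative literals. Given a monotone formula $F$ and an integer $w$ with $2\le w\le k-1$, we construct a table $T(F,w)$ as follows.
\begin{enumerate}
\item Take $2k$ {\em hub} symbols in each column, and add all $4k^2$ rows that pair them. Below, the {\em padding rows} of a symbol pair it with distinct hubs of the other column.
\item Add $k$ {\em dummy rows} $\row{?,?}$.
\item Each clause is a symbol, placed in the first column if it is negative and in the second if it is positive. Give it $w$ {\em private rows}, which pair it with `$?$', and $k-1-w$ padding rows.
\item For a variable with $D$ occurrences, let $\ell=2+\lfloor D/(k-w)\rfloor$. Take a cycle of $2\ell$ symbols that alternates between the columns. Pair consecutive symbols by {\em cycle rows}, with multiplicities $1$ and $w-1$ alternately. Each cycle symbol lies in $w$ cycle rows.
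\item For each variable of each clause, add a {\em link row} that pairs the clause with a cycle symbol of the variable in the other column. Use each cycle symbol in at most $k-w$ link rows. Then add padding rows so that each cycle symbol occurs exactly $k$ times.
\end{enumerate}
Every row has fewer than $k$ copies, and for $w=2$ the rows are distinct. The {\em base cost} of a dummy row is $2$, and that of any other row is $1$. Each row pays at least its base cost. Let $B$ be the total base cost. The amount by which a solution exceeds $B$ is its {\em extra cost}.

\medskip
{\sc Claim 1: }For every truth assignment, $T(F,w)$ has a solution in which the only rows that exceed their base cost are the private rows of the false clauses. These rows are fully suppressed.\\
\proof
Attach the rows of Step 1 to the hubs in a checkerboard fashion, so that each hub receives $k$ rows. For a true variable, open its cycle symbols in the second column. For a false variable, open those in the first column. Each open cycle symbol takes all of its $k$ rows. This covers all the cycle rows and the link rows of the false literals.

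Each true clause takes its $k-1$ private and padding rows, together with the link rows of its true literals. Unused padding rows go to their hubs. The dummy rows and the private rows of the false clauses remain, and they form the fully suppressed class.
\qed

\medskip
For the converse, we allow {\em added rows}, each of which pairs two clause symbols. Given a solution, call a clause {\em imperfect} if it is closed. Call a variable {\em imperfect} if one of its cycle rows is fully suppressed. The other clauses and variables are {\em perfect}.

\medskip
{\sc Claim 2: }The private rows of an imperfect clause pay an extra cost of $w$, and the cycle rows of an imperfect variable pay an extra cost of at least $w$. Moreover, the perfect variables can be given truth values with the following property. If a clause and all its variables are perfect, then the clause is true or its class contains an added row.\\
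\proof
The private rows of a closed clause are fully suppressed. An open cycle symbol needs all of its rows, so the open symbols of a cycle take disjoint sets of $w$ cycle rows. There are $\ell w$ cycle rows in all. Hence the number of fully suppressed ones is a multiple of $w$.

If this number is zero, exactly one of every two consecutive symbols is open. The open symbols then lie in one column, which defines a truth value as in Claim 1. The link rows of a false clause are all taken by cycle symbols. Apart from added rows, this leaves only $k-1$ rows for the clause.
\qed

\medskip\noindent{\bf Storing $q^2$ strings. }
Let the strings be $x^{ij}$, for $i,j\in[q]$. We use variables $a_{p,i,\beta}$ and $c_{p,j}$, where $p\in[r]$, $i,j\in[q]$ and $\beta\in\{0,1\}$. For $y\in\{0,1\}^r$, say that an assignment {\em points to} $(i,j,y)$ if the following hold for every $p$:
\begin{itemize}
\item $a_{p,i,y_p}$ is the only true variable of the form $a_{p,\cdot,\cdot}$;
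\item $c_{p,j}$ is the only false variable of the form $c_{p,\cdot}$.
\end{itemize}

A nondeterministic circuit of size $O(qr)+\poly(r)$ can check that an assignment points to some $(i,j,y)$ with $y\in L$. Convert this circuit into a CNF formula with auxiliary variables. To make the formula monotone, give each variable $v$ a twin $\bar v$, replace each literal $\neg v$ by $\bar v$, and add the clauses $(v\vee\bar v)$ and $(\neg v\vee\neg\bar v)$. Call the result $F_q$. It has length $q\cdot\poly(r)$ and does not depend on the strings.

Obtain $F$ from $F_q$ by adding the following clauses for each $p$:
\begin{itemize}
\item the long clause $\bigvee_{i,\beta}a_{p,i,\beta}$ and the unit clauses $A_{p,i,\beta}=(\neg a_{p,i,\beta})$;
\item the long clause $\bigvee_j\neg c_{p,j}$ and the unit clauses $C_{p,j}=(c_{p,j})$.
\end{itemize}
The clauses in the first item, together with their variables, form the {\em left slot} of $p$. Those in the second item, with their variables, form its {\em right slot}. The $2r$ slots are disjoint.

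Start with $T(F,k-1)$. For all $p,i,j$, add $k$ copies of the {\em data row}
\[
\row{A_{p,i,\beta},\,C_{p,j}},\qquad\mbox{where }\beta=x^{ij}_p .
\]
Data rows have base cost $0$. They are the only rows that depend on the strings.

\medskip
{\sc Claim 3: }The optimum of this table is at most $B+rk+k-2$. It is strictly smaller if and only if some $x^{ij}$ is in $L$.\\
\proof
Take a satisfying assignment of $F_q$ that points to $(i,j,y)$. The false clauses of $F$ are $A_{p,i,y_p}$ and $C_{p,j}$, for $p\in[r]$. Claim 1 gives a solution with an extra cost of $2(k-1)$ for each $p$.

If $y_p=x^{ij}_p$, a data row pairs these two clauses. Attach one of its copies to the first clause and the other copies to the second. Both clauses can now be opened with their $k-1$ private rows, and the extra cost for $p$ falls to $k$.

If $x^{ij}\in L$, we take $y=x^{ij}$ and obtain extra cost $rk$, which is less than $rk+k-2$. In any case, we can take $y$ to be $x^{ij}$ with its first bit changed to $1$. This gives extra cost $(r-1)k+2(k-1)=rk+k-2$.

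Conversely, consider a solution whose extra cost is less than $rk+k-2$. Let $f$ be the number of imperfect variables and clauses, and let $g$ be the number of distinct broken data rows. If a slot has no imperfect member, then its long clause is true by Claim 2. So one of its unit clauses is false, and the class of that clause contains a copy of a broken data row.

On one of the two sides, at least $r-\lfloor f/2\rfloor$ slots have no imperfect member. A data row meets only one slot on each side. Therefore $g\ge r-\lfloor f/2\rfloor$, and the extra cost is at least
\[
f(k-1)+gk\ \ge\ rk+f(k-1)-\lfloor f/2\rfloor k .
\]
For $f=1$ the right side is $rk+k-1$. For $f\ge2$ it is at least $rk+f(k/2-1)\ge rk+k-2$. Hence $f=0$ and $g=r$.

By Claim 2, the truth values satisfy $F_q$, so they point to some $(i,j,y)$ with $y\in L$. For each $p$, both $A_{p,i,y_p}$ and $C_{p,j}$ are false, so each of them lies in a broken data row. Since only $r$ data rows are broken, the two clauses lie in the same one. This means that $y_p=x^{ij}_p$ for all $p$. Thus $x^{ij}\in L$.
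\qed

\medskip\noindent{\bf Stacking. }
Let $Z=[Q]^{m-2}$ for some $Q$. For each $z\in Z$, let $T_z$ be a two-column table with at least $k$ dummy rows, that is, rows whose symbols occur only once in $T_z$. The {\em stack} of these tables has a row $\row{u,v,z}$ for each row $\row{u,v}$ of each {\em layer} $T_z$. It has $m$ columns. A {\em line} of $Z$ is obtained by fixing all the coordinates but one.

\medskip
{\sc Claim 4: }Suppose that every pair $\row{u,v}$ satisfies one of the following conditions:
\begin{itemize}
\item[(i)] each layer contains it $0$ or $k$ times;
\item[(ii)] along each line of $Z$, the layers contain fewer than $k$ copies of it in total.
\end{itemize}
Then the optimum of the stack is $\sum_z\OPT(T_z)$.\\
\proof
Solutions of the layers combine into a solution of the stack. Conversely, take a solution of the stack. A class with no star, or with a single star in one of the first two columns, lies within one layer. Keep these classes. Move each row that has two or more stars to the pattern $\row{*,*,z}$ of its layer.

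Every remaining row $\row{u,v,z}$ has a single star, in one of the last $m-2$ columns. Its pair violates (ii), so it satisfies (i). If $\row{u,*,z}$ or $\row{*,v,z}$ is open, attach the row there. Otherwise, remove all the stars from all $k$ copies of the row. No kept class loses a member, and no row pays more than before.

The pair of a dummy row violates (i), so it satisfies (ii). Such a row therefore had at least two stars. Hence each class $\row{*,*,z}$ has at least $k$ rows, and we have a solution for every layer.
\qed

\medskip
We now complete the proof. Divide the $q^m$ strings into groups of $q^2$, indexed by $Z=[q]^{m-2}$, and build the table of Claim 3 for each group. These tables have the same symbols and the same non-data rows. Let $h=q\cdot\poly(r)$ bound both the number of symbols and the number of non-data rows. We rename the symbols so that Claim 4 applies.

First, give the symbols distinct numbers $\nu(u)$ such that different non-data rows $\row{u,v}$ have different values of $\nu(u)-\nu(v)$. Do this greedily, taking the hubs, the clauses, the cycle symbols and the special symbols in that order. Each symbol shares non-data rows with at most $2k$ earlier symbols, so at most $(2k+1)h$ numbers are forbidden for it. Thus positive integers of size $O(h)$ suffice.

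Let $|z|$ be the sum of the coordinates of $z$. In layer $z$, rename $u$ as $(\nu(u)+|z|,\tau)$, where the tag $\tau$ is $1$ for the clauses $A_{p,i,\beta}$ and $C_{p,j}$, and $0$ for all other symbols. A pair whose tags are both $1$ occurs only as a data row, so it satisfies (i). Any other pair that occurs determines its original row, through the difference of its two numbers. It then determines $|z|$ as well. So it occurs in at most one layer of any line, and it satisfies (ii).

By Claims 3 and 4, the stack has a solution of cost less than $q^{m-2}(B+rk+k-2)$ if and only if one of the strings is in $L$. Its alphabet has size $s=O(qr^d)$, for a constant $d$. Choose $q=r^e$ for an integer $e\ge dm/\epsilon$. The construction then takes polynomial time, and $s^{m-\epsilon}=O(q^m)$. The theorem follows from Proposition~\ref{prop:or}.
\qed

\subsection{Compression in Terms of the Budget}
A yes-instance has at most $b$ rows that are not already anonymous. One might hope that, for constant $m$, only polynomially many of the other rows need to be kept. The next theorem rules this out.

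\begin{theorem}
\label{thm:budget}
Unless $\collapse$, the $k$-anonymization problem has no compression of size polynomial in $b$, even when $m=7$ and $k=7$.
\end{theorem}
\proof
We combine any number of instances of the Hamiltonian path problem, each on the vertex set $[r]$, into one instance with $b=O(r)$. By Proposition~\ref{prop:or}, this suffices. Let $G$ be the disjoint union of the graphs, and color each vertex by its name in $[r]$. One of the graphs has a Hamiltonian path if and only if $G$ has a walk $x_1,\ldots,x_r$ whose vertices have distinct colors.

For each {\em position} $p\in\{0,\ldots,r\}$ and each vertex $x$ of $G$, there is a symbol $(p,x)$, called a {\em station}. It is used in column 2 if $p$ is even, and in column 3 if $p$ is odd. The symbols of column 1 are called {\em lists}, and each list $a$ has a number $\lambda_a$. An {\em item} of $a$ is a row $\row{a,u,v,0,0,0,0}$, which is included exactly $k=7$ times. The table is as follows.
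\begin{enumerate}
\item Each color is a list with $\lambda_a=2$. For $p\in[r]$, it has an item with the stations $(p-1,x)$ and $(p,y)$ whenever $y$ has this color and either $p=1$ and $x=y$, or $p\ge2$ and $xy$ is an edge.
\item Positions $0$ and $r$ have $k-1$ {\em guard lists} each, and every other position has $k-2$. These lists have $\lambda_a=1$. A guard list of position $p$ has one item for each vertex $x$. Columns 2 and 3 of this item hold the station $(p,x)$ and a new symbol that is used only in its $k$ copies.
\item For each list $a$, choose $d_1,\ldots,d_4\in\{1,2\}$ with sum $k-\lambda_a$. For $j\in[4]$, let $\pi_{a,j}$ be the pattern obtained from $\row{a,*,*,0,0,0,0}$ by placing a third star in column $3+j$. Add $k-d_j$ {\em request rows}, each obtained from $\pi_{a,j}$ by replacing the stars with `$?$'.
\end{enumerate}
Set $b=\sum_a(12k+2\lambda_a)$, which is $O(r)$. Observe that $\sum_a\lambda_a=k(r+1)$. Also, items of different lists differ in column 1 and in at least one of columns 2 and 3. For a station, we call the pattern that keeps only this station and the four zeros its {\em station pattern}. It has two stars.

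Suppose that the walk $x_1,\ldots,x_r$ exists, and put $x_0=x_1$. Break the $r$ color items that join the consecutive stations $(p,x_p)$, and break all the guard items at these stations. This breaks exactly one item in each list $a$. Attach $d_j$ of its copies to $\pi_{a,j}$, together with the request rows. These four classes cost $12k$ in all. Attach the other $\lambda_a$ copies to the station patterns of the item, one to each. Every station $(p,x_p)$ receives exactly $k$ copies. The total cost is $b$.

For the converse, consider any solution. We may assume that no class with a star consists of identical rows, since its stars could be removed.

\medskip
{\sc Claim 5: }The rows with $a$ in column 1 pay at least $12k+2\lambda_a$. In the case of equality, exactly one item of $a$ is broken, exactly $\lambda_a$ of its copies are attached to station patterns, and all other rows with $a$ in column 1 pay $0$ or $3$.\\
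\proof
A request row pays $3$ if it is attached to its own pattern $\pi_{a,j}$, and at least $4$ otherwise. Only its $k-d_j$ request rows and the items of $a$ match $\pi_{a,j}$. So, if this pattern is open, its class contains at least $d_j$ copies of items. Let $g$ be the number of broken items of $a$. If $g=0$, the $3k+\lambda_a$ request rows pay at least $12k+4\lambda_a$.

Suppose $g\ge1$. Form four disjoint groups of $k$ rows. Group $j$ consists of the request rows of $\pi_{a,j}$ and $d_j$ copies of broken items of $a$, taken from the class of $\pi_{a,j}$ if it is open. Such a group pays at least $3k$ if $\pi_{a,j}$ is open. Otherwise, it pays at least $4(k-d_j)+d_j>3k$.

There remain $(g-1)k+\lambda_a$ broken copies. If $g\ge2$, they pay more than $2\lambda_a$. If $g=1$, each of them shares its class with a request row or with an item of another list, so it pays at least $2$. It pays exactly $2$ only if its pattern is a station pattern. The claim follows.
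\qed

\medskip
If the solution has cost at most $b$, equality holds for every list. The station patterns then receive $k(r+1)$ copies in total. The guard lists force an open station pattern at each of the $r+1$ positions. Hence each position $p$ has exactly one, say that of $(p,x_p)$, and its class has exactly $k$ rows.

After subtracting the guards, we see that the color items supply one copy to each of the positions $0$ and $r$, and two copies to each other position. For $p\in[r]$, the positions $0,\ldots,p-1$ therefore receive an odd number of these copies. Each broken color item supplies two copies, so one of them supplies both $(p-1,x_{p-1})$ and $(p,x_p)$. The $r$ items found in this way are distinct, and so they belong to distinct lists. Thus $x_1,\ldots,x_r$ is a walk with distinct colors.
\qed

\section{Special case: the rows are distinct}
Both constructions above rely on rows that occur $k$ times. Here we show that a table without such rows can be compressed further when $k$ is small compared with $s$.

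\begin{theorem}
\label{thm:kernel}
Fix $m\ge2$. Given $k$ and a table $T$ in which every row occurs fewer than $k$ times, one can delete rows in polynomial time to obtain a table $T'$ with $O(ks^{m-1})$ rows such that $\OPT(T)=\OPT(T')+d$, where $d$ is the number of deleted rows. In particular, these instances have a compression of size $O(ks^{m-1}\log s)$.
\end{theorem}
\proof
Every row pays at least $1$, so we consider only patterns with at least one star. There are $N=(s+1)^m-s^m=O(s^{m-1})$ of them, and each row matches fewer than $2^m$.

Let $K$ initially contain all the rows. While some pattern is matched by at least one but fewer than $2^mk$ rows of $K$, remove those rows from $K$. Each pattern is used at most once, so at most $2^mkN$ rows leave $K$.

Call a pattern {\em live} if some row of the final set $K$ matches it. Any $j$ live patterns are matched by at least $jk$ rows of $K$ altogether. By Hall's theorem, we can find disjoint sets $R_\pi\subseteq K$, one for each live pattern $\pi$, such that $R_\pi$ consists of $k$ rows matching $\pi$. Delete the rows of $K$ that lie in none of these sets. The remaining table $T'$ has at most $(2^m+1)kN$ rows.

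Take any solution of $T$ or of $T'$, and let $j_\pi$ be the number of rows of $K$ attached to $\pi$. Reattach the rows of $K$ as follows, leaving the other rows in place.
\begin{itemize}
\item A live pattern $\pi$ with one star receives all of $R_\pi$.
\item A live pattern $\pi$ with two or more stars receives $\min(j_\pi,k)$ rows of $R_\pi$.
\item Every other row of $K$ goes to any one-star pattern that it matches. This pattern is live, so it is already open.
\end{itemize}
Each class either keeps its size or now has at least $k$ rows, so the solution is feasible. No pattern with two or more stars has gained in size, so the cost has not increased.

In a solution of this form, the rows chosen for deletion are not needed to keep any pattern open, and each of them matches an open one-star pattern. They can therefore be removed or inserted at a cost of exactly $1$ each. Hence $\OPT(T)=\OPT(T')+d$.
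\qed

\medskip
We next show that the bound is nearly optimal in both $k$ and $s$. In the following theorem, $\kappa$ may be a constant.

\begin{theorem}
\label{thm:distinct}
Fix $m\ge2$, $\epsilon>0$ and $0<\gamma<1$. Let $\kappa$ be a polynomial time computable integer function with $3\le\kappa(s)\le s^\gamma$ for all large $s$. Unless $\collapse$, the instances with $m$ columns, distinct rows and $k=\kappa(s)$ have no compression of size $O(ks^{m-1-\epsilon})$.
\end{theorem}
\proof
We use the language $L$ from the proof of Theorem~\ref{thm:main}, and we again assume that all the strings begin with $0$. Claims 1, 2 and 4 did not require $k$ to be a constant.

We first store $k^2$ strings $x^{ij}$, for $i,j\in[k]$, in the link rows of one table. Take the formula $F_k$, that is, $F_q$ with $q=k$. For all $p$, $i$ and $\beta$, add the negative clause
\[
\neg a_{p,i,\beta}\ \vee\bigvee_{j:\ x^{ij}_p=\beta}\neg c_{p,j}.
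\]
Call the result $F'$. An assignment that points to $(i,j,y)$ falsifies one new clause for each $p$ with $y_p\ne x^{ij}_p$, and no other new clause. Hence $F'$ is satisfiable if and only if some $x^{ij}$ is in $L$. By changing the first bit, we can always satisfy all but one clause.

We call $T(F',2)$ a {\em block}. Its rows are distinct. By Claims 1 and 2, its optimal extra cost is $0$ if some $x^{ij}$ is in $L$, and $2$ otherwise. The formula has $k\cdot\poly(r)$ variables and clauses, and $k\cdot\poly(r)+O(k^2r)$ occurrences of literals. A cycle symbol accommodates $k-2$ link rows. So a block has at most $h=kr^d$ symbols, for a constant $d$ and all $r\ge2$. We number them from $1$ to $h$.

Put $s=r^e$ for a large constant $e$, and let $k=\kappa(s)$ and $q=\lfloor s/h\rfloor$. Since $k\le s^\gamma$, we have $q\ge1$ when $e$ is large enough. Let $Z=[(k-1)q]^{m-2}$. Each layer $T_z$ is the union of $q$ blocks, numbered $g=0,\ldots,q-1$, and every block stores its own $k^2$ strings. In block $g$ of layer $z$, rename each row $\row{u,v}$ as
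\[
\row{\,(u,\ g),\ (v,\ (g+|z|)\bmod q)\,}.
\]

The blocks of a layer have disjoint symbols and their own dummy rows, so their optima add up. A renamed pair determines $|z|\bmod q$. It therefore occurs at most $k-1$ times along any line of $Z$, and Claim 4 applies. The optimal extra cost of the stack is thus less than twice the number of blocks if and only if one of the strings is in $L$.

The stack has distinct rows and at most $s$ symbols in each column, so it can be written over an alphabet of size $s$. The number of strings that it stores is
\[
t=k^2\,q\,\big((k-1)q\big)^{m-2}=\Omega\big(k\,(kq)^{m-1}\big)=\Omega\big(ks^{m-1}/r^{d(m-1)}\big).
\]
For $e\ge dm/\epsilon$, we get $ks^{m-1-\epsilon}=O(t)$. The theorem follows from Proposition~\ref{prop:or}.
\qed

\section{Open Problems}
Theorem~\ref{thm:budget} uses seven columns. We do not know the smallest number of columns for which it holds; in particular, we do not know whether the three-column problem of~\cite{CPS} has a kernel of size polynomial in $b$. When $k$ is part of the input and rows may repeat, the multiplicities in the kernel of~\cite{BW} take $O(s^m\log k)$ bits for constant $m$. Our bounds do not show whether the factor $\log k$ is needed when $k$ is exponential in $s$. Finally, all our lower bounds concern the exact optimum. It would be interesting to know whether, for constant $m$ and $k$, about $s^{m-1}$ bits suffice to preserve the optimum within a factor arbitrarily close to $1$.

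\begin{thebibliography}{99}

\bibitem{BW}
J.~Blocki and R.~Williams.
\newblock Resolving the complexity of some data privacy problems.
\newblock In {\em ICALP}, 2010. arXiv:1004.3811.

\bibitem{BDFH}
H.~Bodlaender, R.~Downey, M.~Fellows, and D.~Hermelin.
\newblock On problems without polynomial kernels.
\newblock {\em Journal of Computer and System Sciences}, 75(8), 2009.

\bibitem{BDDP}
P.~Bonizzoni, G.~Della Vedova, R.~Dondi, and Y.~Pirola.
\newblock Parameterized complexity of $k$-anonymity: hardness and tractability.
\newblock {\em Journal of Combinatorial Optimization}, 26(1), 2013. See also arXiv:0910.3148.

\bibitem{CPS}
V.~Chakaravarthy, V.~Pandit, and Y.~Sabharwal.
\newblock On the complexity of the $k$-anonymization problem.
\newblock arXiv:1004.4729, 2010.

\bibitem{DM}
H.~Dell and D.~Marx.
\newblock Kernelization of packing problems.
\newblock In {\em SODA}, 2012.

\bibitem{DvM}
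H.~Dell and D.~van Melkebeek.
\newblock Satisfiability allows no nontrivial sparsification unless the polynomial-time hierarchy collapses.
\newblock {\em Journal of the ACM}, 61(4), 2014.

\bibitem{EWC}
P.~Evans, T.~Wareham, and R.~Chaytor.
\newblock Fixed-parameter tractability of anonymizing data by suppressing entries.
\newblock {\em Journal of Combinatorial Optimization}, 18(4), 2009.

\bibitem{FS}
L.~Fortnow and R.~Santhanam.
\newblock Infeasibility of instance compression and succinct PCPs for NP.
\newblock {\em Journal of Computer and System Sciences}, 77(1), 2011.

\bibitem{JP}
B.~Jansen and A.~Pieterse.
\newblock Sparsification upper and lower bounds for graph problems and not-all-equal SAT.
\newblock {\em Algorithmica}, 79(1), 2017.

\bibitem{MW}
A.~Meyerson and R.~Williams.
\newblock On the complexity of optimal $k$-anonymity.
\newblock In {\em PODS}, 2004.

\bibitem{Swe}
L.~Sweeney.
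\newblock $k$-anonymity: a model for protecting privacy.
\newblock {\em International Journal of Uncertainty, Fuzziness and Knowledge-Based Systems}, 10(5), 2002.

\end{thebibliography}
\end{document}
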